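# A Dimension Criterion for the Regularity of Conditional Expectation Operators under Generic Partial Observation, with Sharp Learning Rates and Applications to Time-Delay Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing criteria for a conditional expectation operator (CEO) to map into a reproducing kernel Hilbert space obtain their regularity from noise or from smoothness of the model. We show that hidden dimension alone suffices. Let a bounded hidden state have correlation integral $O(r^D)$, and observe it through $d<D$ Gaussian random linear sensors. For any target variable independent of the sensors and any bounded output kernel, the CEO multiplied by the density of the observation is almost surely Hilbert–Schmidt into $H^s$ for all $s<(D-d)/2$. If $D>2d$, the conditional mean embedding is well specified for Matérn kernels, locally where this density is positive. Averaged over bounded sensors, the mean squared error attainable from $n$ independent pairs is $O(n^{-(D-d)/(D+d)})$, and $O(n^{-(D-d)/D})$ where the density is bounded below. In ambient dimension at least $D+1$ both rates are minimax optimal, and for $D\le d$ no uniform rate exists. The upper bounds extend to forecasting a deterministic bi-Lipschitz system from $d$ delays of a generic scalar observable, if the sampling law avoids short periodic orbits. Nondegenerate periodic orbits cost an arbitrarily small loss in $D$ for generic $C^1$ observables.

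**Mathematics subject classifications.** 47B10, 37M10, 37C45, 46E22, 62G08

## 1. Introduction

A conditional expectation can be learned at a guaranteed rate only if it depends on the conditioning variable in a regular way. This dependence is described by the *conditional expectation operator* (CEO) and the *conditional mean embedding* (CME),

$$(Kg)(x):=\mathbb E[g(Y)\mid X=x],\qquad \mu(x):=\mathbb E[\phi(Y)\mid X=x],$$

where $\phi$ is the feature map of a kernel $k$ with reproducing kernel Hilbert space (RKHS) $\mathcal H_k$. In many applications $X\in\mathbb R^d$ is a partial observation of a much larger hidden state $Z$:

- in *regression from sensor data*, $X=AZ$ and $Y$ is a quantity of interest;
- in *time-delay forecasting*, $X=(h(Z),\dots,h(T^{d-1}Z))$ and $Y=h(T^dZ)$ for a map $T$ and a scalar observable $h$;
- in *reduced Koopman models*, $Y=T^tZ$, and $K$ is the Koopman operator followed by averaging over the unresolved variables.

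Hertel et al. (2026) proved that $K$ is Hilbert–Schmidt into a Hilbert space $\mathcal H$ as soon as the conditional density satisfies $\eta\in L^2(\nu_{\mathcal Y};\mathcal H)$. They verify this *density regularity condition* in three models, each of which contains smooth noise. For fully observed deterministic systems, Köhne et al. (2024) use smoothness of the flow instead. Neither mechanism covers a deterministic system seen through fewer coordinates than the dimension of its attractor. In that case there is no noise, and the conditional laws are slices of a measure that is often fractal.

Our starting point is that such slices vary regularly because they are large. Let $Z'$ be an independent copy of $Z$ and $p$ the density of $X$. For a generic observation,

$$\mathbb P(|Z-Z'|\le r)\lesssim r^D\quad\Longrightarrow\quad pK\colon\mathcal H_k\to H^s(\mathbb R^d)\text{ is Hilbert–Schmidt for all }s<\tfrac{D-d}2 .$$

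Each hidden dimension is thus worth half a derivative. The hypothesis is a bound on the correlation integral of Grassberger and Procaccia (1983). The paper makes four contributions, whose regimes are summarized in Table 1.

- **Regularity without noise.** We prove the implication above. For large $D$ it yields the CME representability hypothesis and the density regularity condition, locally where $p>0$ (Section 3.1).
- **Learning rates without smoothness assumptions.** For $D>d$, an estimator that does not know $D$ has mean squared error $O(n^{-(D-d)/(D+d)})$ from independent pairs, on average over bounded observation maps. Where $p$ is bounded below, a simple ratio estimator attains $O(n^{-(D-d)/D})$. Both exponents tend to one as $D$ grows (Section 3.2).
- **Optimality.** For nondegenerate observation maps in ambient dimension at least $D+1$, neither rate can be improved uniformly over the laws of $Z$ (Section 3.3).
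- **Verification.** We verify the hypotheses for linear sensors, and for delay coordinates of bi-Lipschitz maps under conditions on short periodic orbits. For exponentially mixing systems, the second rate is attained up to a logarithm from one trajectory (Section 4).

| Regime | Conclusion | Theorem |
|---|---|---|
| $D\le d$ | no uniform learning rate | 3.7 |
| $D>d$ | $pK$ is Hilbert–Schmidt into $H^s$; sharp rates | 3.2(a), 3.5, 3.7 |
| $D>2d$ | the CME is locally well specified | 3.2(b) |
| $D>2d+d'$ | local density regularity for $d'$ further observations | 3.2(c) |

*Table 1. Regimes for $d$ generic observations of a state of correlation dimension $D$.*

Several earlier ideas enter. Sobolev regularity of the *marginal* law of a generic projection is classical (Marstrand, 1954; Kaufman, 1968; Peres and Schlag, 2000). For Gaussian fields the same Fourier computation goes back to Berman (1969). Lemma 3.1 is that computation with an RKHS-valued weight. Hall and Li (1993) and Leeb (2013) show that conditional means given a projection become nearly linear as the ambient dimension grows. Eckstein et al. (2022) give an example in which dimension reduction smooths a regression function.

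Reconstruction and prediction from delay coordinates are well understood when $d$ exceeds the dimension (Takens, 1981; Sauer et al., 1991; Barański et al., 2022; Śpiewak, 2025). Kernel error bounds in the embedding regime appear in arXiv:2612.50911. Projection theorems were transferred to delay maps by Sauer and Yorke (1997) and by Barański et al. (2024), who show that exact prediction generically fails when $d$ is below the dimension. The best forecast is then a conditional expectation, which kernel analog forecasting estimates consistently (Alexander and Giannakis, 2020). We know of no earlier regularity theorem or minimax rate for this forecast in that regime.

**Outline.** Section 2 states the hidden dimension condition. Section 3 derives its implications, and Section 4 verifies it. Section 5 concludes. The longer proofs are collected in Appendix A.

## 2. Preliminaries and Notation

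The hidden state $Z$ has law $P_Z$ on a compact set $S\subset\mathbb R^N$. We say that $P_Z$ satisfies the *correlation bound* if

$$\mathbb P(|Z-Z'|\le r)\le C_0r^D\qquad\text{for all }r>0. \tag{2.1}$$

This holds with some $C_0$ whenever the lower correlation dimension of $P_Z$ exceeds $D$. We write $\|\cdot\|$ for the norm of $\mathcal H_k$ and of its complexification. The space $H^s(\mathbb R^d)$ has squared norm $\int(1+|\xi|^2)^s|\mathcal Ff|^2\,d\xi$, and $H^s(U)$ is defined by restriction. The constants $c,C>0$ may change from line to line.

A generic observation map is modelled as a Gaussian perturbation of an arbitrary continuous one.

**Assumption 2.1** (Hidden dimension condition). The map $\Phi\colon S\to\mathbb R^m$ is a Gaussian random field with continuous paths and arbitrary mean, independent of $Z$. With

$$\sigma(z,z')^2:=\min_{|\zeta|=1}\operatorname{Var}\big[\zeta\cdot(\Phi(z)-\Phi(z'))\big],$$

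we have

$$\mathbb P(\sigma(Z,Z')\le r)\le C_1r^D\qquad\text{for all }r>0. \tag{2.2}$$

The observation $X$ consists of the first $d$ entries of $\Phi(Z)$. The target is of one of two types.

- **(S) State target.** Here $m=d$, the variable $Y$ takes values in a standard Borel space, and $(Z,Y)$ is independent of $\Phi$. The kernel $k$ is measurable, $\mathcal H_k$ is separable, and $k(y,y)\le1$.
- **(F) Forecast target.** Here $m=d+d'$ and $(X,Y)=\Phi(Z)$. The kernel is $k(y,y')=\int e^{i\omega\cdot(y-y')}\nu(d\omega)$ for a symmetric probability measure $\nu$ on $\mathbb R^{d'}$.

In type (S), $Y$ may be any measurable function of $Z$, including $Z$ itself. Type (F) covers Gaussian, Matérn and Wendland kernels.

The map $\Phi$ is drawn once and then kept fixed. The symbols $\mathbb E$, $P_X$, $K$ and $\mu$ refer to this fixed map, and $\mathbb E_\Phi$ averages over it. We have $\|\mu\|\le1$ and $Kg=\langle g,\mu\rangle$. If $X$ has a density $p$, we put $q:=p\mu$. Whether or not it does, we write

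$$\mathcal Fp(\xi):=\mathbb E[e^{-i\xi\cdot X}],\qquad \mathcal Fq(\xi):=\mathbb E[\phi(Y)e^{-i\xi\cdot X}].$$

## 3. Implications of the Hidden Dimension Condition

### 3.1. Regularity of CEOs and CMEs

**Lemma 3.1** (Fourier decay). *Under Assumption 2.1 there is $B=B(C_1,D)$ such that*

$$\mathbb E_\Phi\big[|\mathcal Fp(\xi)|^2+\|\mathcal Fq(\xi)\|^2\big]\le B(1+|\xi|)^{-D}\qquad\text{for all }\xi\in\mathbb R^d.$$

**Proof.** With an independent copy $(X',Y')$ we have $\|\mathcal Fq(\xi)\|^2=\mathbb E[k(Y,Y')e^{-i\xi\cdot(X-X')}]$. For fixed $z,z'$, Gaussianity gives

$$\big|\mathbb E_\Phi\, e^{i\zeta\cdot(\Phi(z)-\Phi(z'))}\big|\le e^{-|\zeta|^2\sigma(z,z')^2/2}.$$

In type (S), apply Fubini's theorem, take $\zeta=-\xi$, and use $|k|\le1$. In type (F), insert the formula for $k$, take $\zeta=(-\xi,\omega)$, and use $|\zeta|\ge|\xi|$. In both cases, with an independent standard exponential variable $E$,

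$$\mathbb E_\Phi\|\mathcal Fq(\xi)\|^2\le\mathbb E\,e^{-|\xi|^2\sigma(Z,Z')^2/2}=\mathbb P\big(\sigma(Z,Z')\le\sqrt{2E}/|\xi|\big)\le C_1\,\mathbb E[(2E)^{D/2}]\,|\xi|^{-D}.$$

The left side is also at most one. The choice $k\equiv1$ gives the bound for $\mathcal Fp$. ∎

**Theorem 3.2** (Regularity from hidden dimension). *Let Assumption 2.1 hold with $D>d$. For almost every $\Phi$ the following hold.*

(a) *$X$ has a Lebesgue density $p$. For all $0\le s<(D-d)/2$ we have $p\in H^s(\mathbb R^d)$, and $g\mapsto p\,Kg$ belongs to $\mathsf{HS}(\mathcal H_k,H^s(\mathbb R^d))$. The mean of its squared norm over $\Phi$ is bounded in terms of $s,d,D,C_1$ only.*

(b) *Let $D>2d$ and $d/2<\ell<(D-d)/2$. Then $p$ is continuous, and $K\in\mathsf{HS}(\mathcal H_k,H^\ell(U))$ for every bounded Lipschitz domain $U$ with $\overline U\subset\{p>0\}$.*

(c) *In type (F), let $D>2d+d'$ and $d/2<\ell<(D-d-d')/2$. On every such $U$, the conditional law of $Y$ has a Lebesgue density $\eta\in L^2(\mathbb R^{d'};H^\ell(U))$.*

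**Proof.** (a) Since $2s-D<-d$, Lemma 3.1 shows that

$$\int(1+|\xi|^2)^s\big(|\mathcal Fp(\xi)|^2+\|\mathcal Fq(\xi)\|^2\big)\,d\xi \tag{3.1}$$

has finite mean. It is therefore almost surely finite for all admissible rational $s$, and hence for all admissible $s$. This gives $p\in H^s$. The Fourier transform of $pKg$ is $\langle\mathcal Fq,g\rangle$. Summing over an orthonormal basis of $\mathcal H_k$ shows that the second part of (3.1) is the squared Hilbert–Schmidt norm.

(b) For $\ell>d/2$, the space $H^\ell(\mathbb R^d)$ is an algebra of bounded continuous functions. It is stable under composition with smooth functions vanishing at zero (Bahouri et al., 2011, Section 2.8). Choose such a function $\chi$ with $\chi(t)=1/t$ for $t\ge\min_{\overline U}p$. On $U$ we have $Kg=\chi(p)\,pKg$, and multiplication by $\chi(p)$ is bounded on $H^\ell$.

(c) Apply (a) with $\Phi(Z)$ in place of $X$. The joint density of $(X,Y)$ lies in $H^\ell(\mathbb R^{d+d'})$, which is contained in $L^2(\mathbb R^{d'};H^\ell(\mathbb R^d))$ by Plancherel's theorem. Multiply it by $\chi(p)$. ∎

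Part (c) is the density regularity condition of Hertel et al. (2026). Part (b) needs no conditional density at all, and it supplies the representability hypothesis of operator-based CME theory (Klebanov et al., 2020).

**Corollary 3.3** (The standard CME estimator). *In the situation of Theorem 3.2(b), condition on $X\in U$, and use a Matérn input kernel whose RKHS is norm-equivalent to $H^\ell(U)$. The ridge estimator from $n$ independent pairs, with regularization parameter $n^{-2\ell/(2\ell+d)}$, has squared $L^2(P_{X\mid X\in U})$ error $O_{\mathbb P}(n^{-2\ell/(2\ell+d)})$.*

**Proof.** We use the following case of Li et al. (2024, Theorem 3). Suppose that both kernels are bounded, $K$ is Hilbert–Schmidt between the two RKHSs, and the eigenvalues of the input covariance operator are $O(j^{-1/\theta})$ with $\theta\in(0,1]$. Then the regularization parameter $n^{-1/(1+\theta)}$ gives squared error $O_{\mathbb P}(n^{-1/(1+\theta)})$.

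Here $p$ is bounded, and the approximation numbers of $H^\ell(U)\hookrightarrow L^2(U)$ are $O(j^{-\ell/d})$ (Edmunds and Triebel, 1996). So we may take $\theta=d/(2\ell)$. ∎

### 3.2. Error Bounds for Data-Driven Approximations

Corollary 3.3 is local and needs $D>2d$. We now treat all $D>d$ and the whole range of $X$. For an estimator $\hat\mu$, define the *risk* and the *bulk risk* by

$$\mathcal R(\hat\mu):=\mathbb E\int\|\hat\mu-\mu\|^2\,dP_X,\qquad \mathcal R_{\rm b}(\hat\mu):=\mathbb E\int\|\hat\mu-\mu\|^2p^2\,dx .$$

The part of $\mathcal R$ that comes from $\{p\ge c\}$ is at most $\mathcal R_{\rm b}/c$. Put $\Theta_L:=\{\max_S|\Phi|\le L\}$. The probability of this event tends to one as $L\to\infty$.

**Notation 3.4** (Estimators). Rescale $[-L,L]^d$ to $[0,1]^d$. Let $(\psi_j)_{j\in\mathbb Z^d}$ be the real orthonormal trigonometric basis, let $|j|$ be the maximum norm, and put $N_M:=(2M+1)^d$. Let $\Pi$ be the nearest-point map onto the closed unit ball of $\mathcal H_k$.

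(i) The *ratio estimator* is $\hat\mu_M:=\Pi(\hat q/\hat p)$, set to zero where $\hat p\le0$. Here

$$\hat q(x):=\frac1n\sum_{i=1}^n\sum_{|j|\le M}\psi_j(x)\psi_j(X_i)\,\phi(Y_i),$$

and $\hat p$ is the same expression with $\phi(Y_i)$ replaced by $1$.

(ii) Let $W$ be a bounded weight with $W\ge\tau>0$. Let $\kappa$ be the reproducing kernel of the subspace $\operatorname{span}\{\psi_j/W:|j|\le M\}$ of $L^2(W\,dx)$. The *reweighted Galerkin estimator* is

$$\hat\mu_{M,W}(x):=\Pi\Big(\frac1n\sum_{i=1}^n\kappa(x,X_i)\,\mathbf 1\{\kappa(X_i,X_i)\le n\}\,\phi(Y_i)\Big).$$

(iii) A *candidate* is a triple $\mathsf a=(M,\tau,a)$. The numbers $M$ and $1/\tau$ are powers of two in $[1,2n]$, and $a=(a_j)_{|j|\le M}$ is an integer vector with $|a_j|\le2\sqrt{N_M}/\tau$. Its weight and penalty are

$$W_{\mathsf a}:=\tau+\Big(\frac{\tau}{\sqrt{N_M}}\sum_ja_j\psi_j\Big)_+,\qquad \operatorname{pen}(\mathsf a):=2\log(2+\log_2n)+\sum_j\log\big(3(1+|a_j|)^2\big).$$

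The *selected estimator* $\hat\mu_{\rm sel}$ uses $n$ further pairs. It is the $\hat\mu_{M,W_{\mathsf a}}$ that minimizes

$$\frac1n\sum_{i=n+1}^{2n}\|\phi(Y_i)-\hat\mu_{M,W_{\mathsf a}}(X_i)\|^2+\frac{32}{n}\operatorname{pen}(\mathsf a).$$

**Theorem 3.5** (Learning rates). *Let Assumption 2.1 hold with $D>d$, and let the pairs $(X_i,Y_i)$ be independent copies of $(X,Y)$ given $\Phi$. There is $C=C(d,D,C_1,L)$ such that, for all $n\ge2$,*

(a) $\mathbb E_\Phi\big[\mathbf 1_{\Theta_L}\mathcal R(\hat\mu_{\rm sel})\big]\le C\,n^{-\frac{D-d}{D+d}}$;

(b) $\mathbb E_\Phi\big[\mathbf 1_{\Theta_L}\mathcal R_{\rm b}(\hat\mu_M)\big]\le C\,n^{-\frac{D-d}{D}}$ *for* $M=\lceil n^{1/D}\rceil$.

**Proof.** See Appendix A.1. ∎

Neither estimator sees $\Phi$ or the hidden states, and $\hat\mu_{\rm sel}$ does not use $D$. One can also sum the bounds over $n=2^i$ with weights $i^{-2}$. This shows that, for almost every fixed $\Phi$ in $\Theta_L$, they hold along these $n$ up to a factor $O(\log^2n)$.

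### 3.3. Minimax Lower Bounds

**Assumption 3.6** (Nondegenerate observation). We have $N\ge d+1$, and $\Phi$ is a Gaussian field with continuous paths, independent of $Z$. Given $\Phi$, both $X\in\mathbb R^d$ and $Y\in\mathbb R$ are functions of $Z$. The kernel $k$ is continuous and strictly positive definite, with $k(y,y)\le1$. Write points of $[-3,3]^N$ as $(u,v,t)\in\mathbb R^d\times\mathbb R^{N-d-1}\times\mathbb R$. There is an injective affine map $\iota\colon[-3,3]^N\to S$ such that, for every $\varepsilon>0$, the event

$$\|X\circ\iota-u\|_{C^1}+\|Y\circ\iota-t\|_\infty\le\varepsilon$$

has positive probability.

**Theorem 3.7** (Lower bounds). *Let Assumption 3.6 hold, let $0<D\le N-1$, and let $C_0$ and $L$ be sufficiently large. There is $c>0$ such that every estimator based on $n$ independent pairs satisfies*

$$\sup_{P_Z}\mathbb E_\Phi\big[\mathbf 1_{\Theta_L}\mathcal R(\hat\mu)\big]\ge c\,n^{-\frac{(D-d)_+}{D+d}},$$

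*and, if $D>d$,*

$$\sup_{P_Z}\mathbb E_\Phi\big[\mathbf 1_{\Theta_L}\mathcal R_{\rm b}(\hat\mu)\big]\ge c\,n^{-\frac{D-d}{D}}.$$

*The suprema range over the laws on the range of $\iota$ that satisfy (2.1). The bounds remain true if the estimator is also given $\Phi$ and $Z_1,\dots,Z_n$.*

**Proof.** See Appendix A.2. ∎

**Remark 3.8** (The two exponents). With $s=(D-d)/2$, the bulk rate is the classical $n^{-2s/(2s+d)}$, which Corollary 3.3 approaches. The global rate is $n^{-s/(s+d)}$, an exponent known from the estimation of small densities (Patschkowski and Rohde, 2016). It arises here because (2.1) is quadratic in the mass, so a light component of $P_Z$ may be concentrated near a set of dimension $d$.

## 4. Verification of the Hidden Dimension Condition

### 4.1. Linear Sensors

**Theorem 4.1** (Generic linear observation). *Let $\Phi(z)=\Phi_0(z)+Az$, where $\Phi_0$ is continuous and $A$ has independent standard normal entries. Let $P_Z$ satisfy (2.1).*

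(a) *Condition (2.2) holds with $C_1=C_0$. For $D>d$, Theorems 3.2 and 3.5 therefore apply to both types of target.*

(b) *If $S=[-3,3]^N$, $\Phi_0=0$, $m=d<N$ and $Y=Z_N$, then Assumption 3.6 holds for every kernel admitted there. For $d<D\le N-1$ and large $C_0,L$, both rates of Theorem 3.5 are thus minimax optimal, already for a linear target.*

**Proof.** We have $\sigma(z,z')=|z-z'|$, which gives (a). For (b), take $\iota=\mathrm{id}$. With positive probability, $A$ is as close as we wish to the projection onto the first $d$ coordinates. ∎

**Remark 4.2** (The Sobolev exponent is sharp). Let $D>2d$ be an integer. Let $P_Z$ be the equal mixture of the uniform laws on the spheres of radii $1$ and $2$ in $\mathbb R^{D+1}$, and let $Y$ indicate the inner sphere. After a linear change of coordinates, every $A$ of rank $d$ is an orthogonal projection. Then $\mathbb P(Y=1\mid X=\cdot)=p_1/(p_1+p_2)$, where

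$$p_1(x)\propto(1-|x|^2)_+^{(D-d-1)/2}$$

and $p_2$ is smooth and positive near the closed unit ball. Near $|x|=1$ the function $p_1$ is not in $H^{(D-d)/2}$, and hence neither is the conditional probability. So the range of $\ell$ in Theorem 3.2(b) cannot be enlarged.

### 4.2. Time-Delay Coordinates of Deterministic Systems

A delay vector is built from a single random function. Its entries therefore become dependent when two orbit segments overlap, or when an orbit nearly closes up. We show that only the second effect matters, and only when it occurs for both orbits at once.

**Assumption 4.3** (Delay model). The map $T\colon S\to S$ satisfies $\Lambda^{-1}|z-z'|\le|Tz-Tz'|\le\Lambda|z-z'|$ for some $\Lambda\ge1$. The observable is $h=h_0+G$. Here $h_0$ is continuous, and $G$ is a centred Matérn Gaussian field on $\mathbb R^N$ of smoothness $\beta>0$, independent of $Z$. Its RKHS is norm-equivalent to $H^{\beta+N/2}(\mathbb R^N)$. We set

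$$\Phi(z):=\big(h(z),h(Tz),\dots,h(T^{m-1}z)\big),\qquad \delta(z):=\min_{1\le j\le2m}|T^jz-z|,\qquad \mathrm{Per}:=\{\delta=0\}.$$

**Proposition 4.4** (Nondegeneracy of delay vectors). *Under Assumption 4.3 there is $c>0$ such that, whenever $\Delta:=\max\{\delta(z),\delta(z')\}>0$,*

$$\sigma(z,z')\ge c\,\Delta^{\beta-1}\min\{|z-z'|,\Delta\}.$$

**Proof.** See Appendix A.3. ∎

**Theorem 4.5** (Generic delay observation). *Let Assumption 4.3 hold, and let $P_Z$ satisfy (2.1). Then (2.2) holds with an exponent $D_*$ in place of $D$ in each of the following cases.*

(A) ***No short periodic orbits:*** *$P_Z$ is supported in a compact set $S_0\subset S\setminus\mathrm{Per}$. Here $\beta>0$ is arbitrary and $D_*=D$.*

(B) ***Nondegenerate periodic orbits:*** *$\mathrm{Per}$ is finite and nonempty, $\delta\ge c\operatorname{dist}(\cdot,\mathrm{Per})$ on $S$, and $\beta\ge1$. Here $D_*=D/\beta$.*

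*The constant $C_1$ depends on $P_Z$ only through $D$, $C_0$ and $S_0$. If $D_*>d$, Theorems 3.2 and 3.5 apply with $D_*$ to both types of target.*

**Proof.** In case (A), $\Delta$ is bounded above and below on $S_0\times S_0$. Hence $\sigma(z,z')\ge c|z-z'|$ there.

In case (B), we have $\sigma\ge c\min\{|z-z'|,\Delta\}^\beta$. By independence and the Cauchy–Schwarz inequality,

$$\mathbb P\big(\max\{\delta(Z),\delta(Z')\}\le r\big)=\mathbb P(\delta(Z)\le r)^2\le|\mathrm{Per}|\sum_{z\in\mathrm{Per}}P_Z\big(\overline B(z,Cr)\big)^2\le|\mathrm{Per}|^2\,\mathbb P(|Z-Z'|\le2Cr).$$

Together with (2.1), this gives $\mathbb P(\sigma\le r)\le Cr^{D/\beta}$. ∎

**Remark 4.6** (Genericity). One of (A) and (B) holds if $T$ is a $C^1$ diffeomorphism and $1$ is not an eigenvalue of $DT^j(z)$ whenever $T^jz=z$ and $j\le2m$. On compact manifolds this is generic, by the Kupka–Smale theorem.

The field $G$ has $C^r$ paths for $\beta>r$ (Da Costa et al., 2023), and finiteness of (3.1) is a Borel condition on $h$. So the almost sure conclusions of Theorem 3.2 hold for a prevalent set of observables in the sense of Hunt et al. (1992). In case (A) this is true in every $C^r$, $r\in\mathbb N$. In case (B) it is true in $C^1$ with the full exponent $D$, by intersecting countably many prevalent sets as $\beta\downarrow1$.

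**Corollary 4.7** (Minimax rates for forecasting). *In Assumption 4.3, let $T$ be the restriction of a $C^1$ diffeomorphism of $\mathbb R^N$, and let $h_0\in C^1$, $\beta>1$ and $m=d+1$. Let $k$ be a Gaussian or Matérn kernel, let $S_0\subset S\setminus\mathrm{Per}$ be a closed ball, and let $d<D\le N-1$. For large $C_0$ and $L$, consider the laws on $S_0$ that satisfy (2.1). The minimax risk for the CME of $h(T^dZ)$ given the $d$ preceding values, averaged over $\Theta_L$, has exact order $n^{-(D-d)/(D+d)}$. The minimax bulk risk has exact order $n^{-(D-d)/D}$.*

**Proof.** The upper bounds follow from Theorems 4.5(A) and 3.5. It remains to check Assumption 3.6.

Choose a small cube $I=\iota([-3,3]^N)\subset S_0$ such that $I,TI,\dots,T^dI$ are disjoint. There is a $C^1$ function $h_*$ with $h_*\circ T^i\circ\iota=u_{i+1}$ for $0\le i<d$ and $h_*\circ T^d\circ\iota=t$. The support of a centred Gaussian measure is the closure of its RKHS (Bogachev, 1998, Theorem 3.6.1). For $G$ this closure is all of $C^1$ on a closed ball containing $S$. So $h$ lies in any $C^1$ neighbourhood of $h_*$ with positive probability, and Theorem 3.7 applies. ∎

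**Proposition 4.8** (Learning from one trajectory). *In Theorem 4.5, let $D_*>d$ and $\beta>1$, and let $h_0$ be Lipschitz. Let the target be of type (F), with $\int\log(2+|\omega|)\,\nu(d\omega)<\infty$. Assume that $P_Z$ is $T$-invariant and that, for all Lipschitz $f,g$,*

$$|\operatorname{Cov}(f(Z),g(T^iZ))|\le Ce^{-ci}\|f\|_{\rm Lip}\|g\|_{\rm Lip}.$$

*Compute the ratio estimator from $\Phi(Z),\dots,\Phi(T^{n-1}Z)$ with $M=\lceil(n/\log n)^{1/D_*}\rceil$. Then*

$$\mathbb E_\Phi\big[\mathbf 1_{\Theta_L\cap\{\operatorname{Lip}\Phi\le L\}}\,\mathcal R_{\rm b}(\hat\mu_M)\big]\le C\,(\log n/n)^{1-d/D_*}.$$

**Proof.** See Appendix A.3. ∎

**Example 4.9** (Hyperbolic toral automorphisms). Embed the $D$-torus in $\mathbb R^N$. A hyperbolic automorphism with Lebesgue measure satisfies (2.1), the conditions on $T$ in case (B), and the mixing assumption. For $d<D$ and $\beta$ close to one, the forecast law of a generic $C^1$ time series is therefore learned from one orbit with bulk risk $O(n^{-(1-d/D)+\varepsilon})$.

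For the state target $Y=T^tZ$, the bounds of Theorems 3.2(a) and 3.5 do not depend on the lead time $t$. In contrast, the norm of the full Koopman operator on $H^s$, $s>0$, grows exponentially in $t$.

## 5. Conclusions

Under generic partial observation, the excess $D-d$ of hidden over observed dimension produces regularity of the CEO and determines the minimax rate at which it can be learned. Takens' theorem makes the forecast deterministic when $d>2D$. In the opposite regime $D>2d$, the forecast is random, but its law depends on the observation smoothly enough for kernel methods to be locally well specified.

The results have limits. They concern estimation of the best forecast given $X$, not the irreducible error of that forecast. Genericity cannot be dropped, since a target chosen after the sensors may be an arbitrary function of $X$. The globally optimal estimator involves an exhaustive search, and the least favourable laws in Corollary 4.7 are not invariant. We do not know whether the stronger bound $P_Z(B(z,r))\lesssim r^D$ for all $z$ raises the global exponent to $1-d/D$.

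## Appendix A. Proofs and Auxiliary Results

### A.1. Proofs of Section 3.2

On $\Theta_L$, the Fourier coefficients of $p$ and $q$ on the rescaled cube are $p_j=\mathbb E[\psi_j(X)]$ and $q_j=\mathbb E[\psi_j(X)\phi(Y)]$. Put $b_M:=\sum_{|j|>M}(p_j^2+\|q_j\|^2)$. Lemma 3.1 gives

$$\mathbb E_\Phi\big[\mathbf 1_{\Theta_L}(p_j^2+\|q_j\|^2)\big]\le C(1+|j|)^{-D},\qquad \mathbb E_\Phi[\mathbf 1_{\Theta_L}b_M]\le CM^{d-D}. \tag{A.1}$$

Until we average over $\Phi$, we fix a map in $\Theta_L$ with $p\in L^2$. We set $\mu=0$ where $p=0$.

**Proof of Theorem 3.5(b).** We claim that, pointwise,

$$p\,\|\hat\mu_M-\mu\|\le4\big(\|\hat q-q\|+|\hat p-p|\big).$$

If $|\hat p-p|\ge p/2$, this follows from $\|\hat\mu_M-\mu\|\le2$. Otherwise $\hat p>p/2$, and

$$\hat q/\hat p-\mu=\big(\hat q-q+(p-\hat p)\mu\big)/\hat p .$$

The claim then follows because $\Pi$ is $1$-Lipschitz and fixes $\mu$. Let $\hat p_j,\hat q_j$ be the empirical coefficients. By Parseval's identity,

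$$\mathcal R_{\rm b}(\hat\mu_M)\le32\Big(b_M+\sum_{|j|\le M}\mathbb E\big[(\hat p_j-p_j)^2+\|\hat q_j-q_j\|^2\big]\Big). \tag{A.2}$$

Since $\sum_{|j|\le M}\psi_j^2=N_M$, the sum is at most $2N_M/n$. Now use (A.1) and $M\asymp n^{1/D}$. ∎

The next lemma controls regions of low density. It uses the kernel reweighting of Hertel et al. (2026), with a weight that will be chosen from the data.

**Lemma A.1** (Reweighted Galerkin estimator). *Let $W\ge\tau$ be bounded, and put $\chi^2:=\int(p-W)^2/W\,dx$. Then*

$$\mathcal R(\hat\mu_{M,W})\le C\big(\chi^2+b_M/\tau+N_M/n\big)$$

*with an absolute constant $C$.*

**Proof.** For $0\le F\le1$ we have $F(p-W)\le FW+(p-W)^2/(4W)$. Hence

$$\int Fp\le2\int FW+\chi^2/4. \tag{A.3}$$

Write $\|\cdot\|_W$ for the norm of $L^2(W\,dx;\mathcal H_k)$. Let $P$ be the orthogonal projection with kernel $\kappa$, and put $\Gamma:=\{x:\kappa(x,x)\le n\}$. Since $\int\kappa(x,x)W\,dx=N_M$, we have $\int_{\Gamma^c}W\le N_M/n$.

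Let $\hat f$ be the estimator before $\Pi$ is applied. Its mean is $\bar f=P(\mathbf 1_\Gamma q/W)$. Therefore

$$\|\bar f-\mu\|_W\le\|\mathbf 1_{\Gamma^c}q/W\|_W+\|(\mathrm{Id}-P)(q/W)\|_W+\|q/W-\mu\|_W .$$

We bound the squares of the three terms.

- The first is at most $\int_{\Gamma^c}p^2/W\le2\chi^2+2N_M/n$.
- The second is at most $b_M/\tau$, because $W^{-1}\sum_{|j|\le M}q_j\psi_j$ lies in the range of $P$.
- The third is at most $\chi^2$, because $q=p\mu$ and $\|\mu\|\le1$.

For the variance, expand in an orthonormal basis and apply (A.3) with $F=\mathbf 1_\Gamma\,\kappa(x,x)/n$. This gives

$$\mathbb E\|\hat f-\bar f\|_W^2\le\frac1n\int_\Gamma\kappa(x,x)\,p\,dx\le\frac{2N_M}n+\frac{\chi^2}4 .$$

Finally, (A.3) with $F=\|\Pi\hat f-\mu\|^2/4$ yields $\int\|\Pi\hat f-\mu\|^2p\le2\|\hat f-\mu\|_W^2+\chi^2$. ∎

**Proof of Theorem 3.5(a).**

**Step 1: Oracle inequality.** This is the standard argument for complexity regularization (Barron, 1991). Since $\sum_{a\in\mathbb Z}(1+|a|)^{-2}<3$, we have $\sum_{\mathsf a}e^{-\operatorname{pen}(\mathsf a)}\le1$.

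Condition on the first $n$ pairs. Write $f_{\mathsf a}$ for the candidate estimators, and put

$$r_{\mathsf a}:=\int\|f_{\mathsf a}-\mu\|^2p,\qquad V_{\mathsf a}:=\|\phi(Y)-f_{\mathsf a}(X)\|^2-\|\phi(Y)-\mu(X)\|^2 .$$

Then $\mathbb EV_{\mathsf a}=r_{\mathsf a}$, $|V_{\mathsf a}|\le4$ and $\mathbb EV_{\mathsf a}^2\le16r_{\mathsf a}$. The inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ gives $\mathbb Ee^{-V_{\mathsf a}/32}\le e^{-r_{\mathsf a}/64}$. Let $\bar V_{\mathsf a}$ be the average of $V_{\mathsf a}$ over the last $n$ pairs. It follows that

$$\mathbb E\sum_{\mathsf a}\exp\Big(\frac n{32}\big(r_{\mathsf a}/2-\bar V_{\mathsf a}\big)-\operatorname{pen}(\mathsf a)\Big)\le1 .$$

Keep only the selected candidate $\hat{\mathsf a}$ and apply Jensen's inequality. For every $\mathsf a$, the selection rule then gives

$$\tfrac12\mathbb E\,r_{\hat{\mathsf a}}\le\mathbb E\big[\bar V_{\hat{\mathsf a}}+32\operatorname{pen}(\hat{\mathsf a})/n\big]\le r_{\mathsf a}+32\operatorname{pen}(\mathsf a)/n .$$

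**Step 2: A good candidate.** Choose admissible $M\asymp n^{2/(D+d)}$ and $\tau\asymp M^{-(D-d)/2}$. Put $\epsilon:=\tau/\sqrt{N_M}\asymp M^{-D/2}$, and let $a_j$ be $p_j/\epsilon$ rounded towards zero. Since $|p_j|\le\sqrt2$, this defines a candidate $\mathsf a$. It depends on $\Phi$ but not on the data.

The polynomial $\epsilon\sum_ja_j\psi_j$ has squared $L^2$ distance at most $b_M+\tau^2$ from $p$. Taking its positive part does not increase this distance, because $p\ge0$. Hence $W_{\mathsf a}$ satisfies $\chi^2\le2b_M/\tau+4\tau$. Step 1 and Lemma A.1 give

$$\mathcal R(\hat\mu_{\rm sel})\le C\Big(\frac{b_M}\tau+\tau+\frac{N_M+\operatorname{pen}(\mathsf a)}n\Big).$$

**Step 3: Averaging over $\Phi$.** By (A.1), $\mathbb E_\Phi[\mathbf 1_{\Theta_L}|a_j|]\le C(M/(1+|j|))^{D/2}$. Jensen's inequality gives

$$\mathbb E_\Phi\Big[\mathbf 1_{\Theta_L}\sum_j\log(1+|a_j|)\Big]\le\sum_{|j|\le M}\log\Big(1+C\Big(\frac M{1+|j|}\Big)^{D/2}\Big)\le C\sum_{i\ge0}(2^{-i}M)^d(1+i)\le CM^d .$$

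The middle step groups the indices into dyadic shells. The averaged risk is therefore at most

$$C\big(M^{d-D}/\tau+\tau+(M^d+\log(2+\log_2n))/n\big).$$

Each term is $O(n^{-(D-d)/(D+d)})$. ∎

### A.2. Proofs of Section 3.3

**Proof of Theorem 3.7.** We use a hypercube of laws, as in Assouad's method (Tsybakov, 2009). Its members move mass between the two sheets $t=\pm1$, which have almost the same image under $X$.

Identify $[-3,3]^N$ with its image under $\iota$. This changes only the constant in (2.1). Fix $g\in\mathcal H_k$ with $g(\pm1)=\pm1$. It suffices to bound from below the error in estimating $Kg=\langle g,\mu\rangle$.

Take $\varepsilon\le1/12$ so small that the following hold on the event of Assumption 3.6:

- $|g(Y)-t|\le0.1$ on both sheets;
- the reciprocal of the Jacobian of $u\mapsto X(u,v,t)$ lies in $[0.9,1.1]$.

For large $L$, this event meets $\Theta_L$ with positive probability. Fix $\Phi$ in the intersection. The laws constructed below do not depend on $\Phi$.

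**Step 1: The laws.** Put $\alpha:=(D-d)_+$ and $N':=N-d-1$, so that $\alpha\le N'$.

If $\alpha>0$, let $\gamma$ be the natural measure on the product Cantor set in $[0,1]^{N'}$ with contraction ratio $\vartheta=2^{-N'/\alpha}$. Then $\gamma(B(v,r))\le Cr^\alpha$. For each power $\rho$ of $\vartheta$, the measure $\gamma$ splits into $\rho^{-\alpha}$ pieces of mass $\rho^\alpha$ and diameter at most $C\rho$. If $\alpha=0$, take $\gamma=\delta_0$ and $\vartheta=1/2$.

Let $\gamma_J$ be the normalized restriction of $\gamma$ to $J$ of the pieces. Divide $[0,1]^d$ into $\lceil1/\rho\rceil^d$ equal cubes. A *cell* $Q$ is the product of one cube and one of the $J$ pieces. With Lebesgue measure $\lambda$, every cell has the same mass $\pi\asymp\rho^d/J$ under $\lambda\otimes\gamma_J$, and $\pi\le\rho^d/J$.

For signs $\omega=(\omega_Q)$ and $w\in(0,1]$, define

$$P_\omega:=\frac w2\sum_Q\sum_\pm\Big(1\pm\frac{\omega_Q}2\Big)(\lambda\otimes\gamma_J)|_Q\otimes\delta_{\pm1}+(1-w)\,\lambda|_{[2,3]\times[0,1]^{d-1}}\otimes\gamma\otimes\delta_1 .$$

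We use two choices of parameters:

$$\text{(I)}\quad J=1,\ w=\rho^{\alpha/2};\qquad\qquad\text{(II)}\quad J=\rho^{-\alpha},\ w=1 .$$

In each case, $\rho\le1/12$ is the largest power of $\vartheta$ with $w\rho^d/J\le1/(2n)$. Then $w/J\asymp n^{-\alpha/(2d+\alpha)}$ in case (I), and $w/J\asymp n^{-\alpha/(d+\alpha)}$ in case (II). These are the two claimed rates.

**Step 2: The correlation bound.** The first summand of $P_\omega$ has total mass $w$. It gives a ball of radius $r$ mass at most $Cwr^{d+\alpha}/(J\rho^\alpha)$. Its contribution to the correlation integral is thus at most $Cw^2r^{d+\alpha}/(J\rho^\alpha)$, which equals $Cr^{d+\alpha}$ in both cases. The second summand obeys the same bound, and the two supports are at distance at least one. Since $d+\alpha\ge D$, condition (2.1) holds for large $C_0$.

**Step 3: Monotonicity in $\omega$.** Put $V:=[1/4,3/4]^d$. For fixed $(v,t)$, the map $u\mapsto X(u,v,t)$ is injective. By the contraction principle, the image of $[0,1]^d$ covers $V$. The second summand of $P_\omega$ is mapped outside $V$.

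Let $p_Q^\pm$ be the density of the image of $\frac w2(\lambda\otimes\gamma_J)|_Q\otimes\delta_{\pm1}$ under $X$. Let $q_Q^\pm$ be the corresponding density when the measure is weighted by $g(Y)$. Almost everywhere on $V$,

$$|q_Q^\pm\mp p_Q^\pm|\le0.1\,p_Q^\pm,\qquad 0.45\,w\le\sum_Qp_Q^\pm\le0.55\,w .$$

Allow each $\omega_Q$ to range over $[-1,1]$. On $V$, the density of $X$ and the function $Kg$ are

$$p_\omega=\sum_{Q,\pm}(1\pm\omega_Q/2)\,p_Q^\pm,\qquad F_\omega=p_\omega^{-1}\sum_{Q,\pm}(1\pm\omega_Q/2)\,q_Q^\pm .$$

Each sheet contributes between $0.225w$ and $0.825w$ to $p_\omega$. Hence $0.45w\le p_\omega\le1.65w$ and $|F_\omega|\le4/7+0.1<0.68$. It follows that

$$\frac{\partial F_\omega}{\partial\omega_Q}=\frac{(q_Q^+-F_\omega p_Q^+)-(q_Q^--F_\omega p_Q^-)}{2p_\omega}\ge\frac{0.22\,(p_Q^++p_Q^-)}{3.3\,w}\ge\frac{p_Q^+}{16w}. \tag{A.4}$$

**Step 4: The Bayes risk.** Draw the signs independently and uniformly. Call a cell *unseen* if none of $Z_1,\dots,Z_n$ lies over it on either sheet. The two copies of a cell have total mass $w\pi\le1/(2n)$, whatever $\omega$ is. So each cell is unseen with probability at least $1/2$.

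The likelihood does not involve the signs of unseen cells. Given the data, these signs are therefore uniform and independent of each other and of the remaining signs. By (A.4), $\mathbb E[\omega_QF_\omega\mid\text{data}]\ge p_Q^+/(16w)$ for every unseen $Q$. For any estimator $\hat F$, Bessel's inequality gives, on $V$,

$$\mathbb E\big[(\hat F-F_\omega)^2\mid\text{data}\big]\ge\sum_{Q\text{ unseen}}\Big(\frac{p_Q^+}{16w}\Big)^2 .$$

At least $c/\pi$ cells have their cube inside $[1/3,2/3]^d$. For each of them, $p_Q^+$ has integral $w\pi/2$ and is supported in a subset of $V$ of diameter at most $C\rho$. By the Cauchy–Schwarz inequality, $\int_V(p_Q^+)^2\ge cw^2\pi^2/\rho^d$. Using $p_\omega\ge0.45w$, we obtain

$$\mathbb E\int_V(\hat F-F_\omega)^2p_\omega\,dx\ \ge\ c\,w\cdot\frac1\pi\cdot\frac{\pi^2}{\rho^d}\ \ge\ c\,\frac wJ .$$

In case (II) we have $p_\omega\ge0.45$ on $V$, so the same bound holds with the weight $p_\omega^2$. Finally, integrate over $\Phi$ and bound the average over $\omega$ by the maximum. Case (I) gives the first assertion, and case (II) the second. ∎

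### A.3. Proofs of Section 4.2

**Proof of Proposition 4.4.** We may assume that $z\ne z'$ and, by symmetry, that $\Delta=\delta(z)$. Write $z_i=T^iz$ and $z_i'=T^iz'$. For a unit vector $\zeta\in\mathbb R^m$, put

$$\mathcal L(f):=\sum_{i=0}^{m-1}\zeta_i\big(f(z_i)-f(z_i')\big).$$

The standard deviation of $\mathcal L(G)$ is the norm of $\mathcal L$ on the RKHS of $G$. It is therefore at least $c|\mathcal L(f)|/\|f\|_{H^{\beta+N/2}}$ for every test function $f$.

**Step 1: At most one shift is close.** For $0\le l<l'\le2m$ we have $|z_l-z_{l'}|\ge\Lambda^{-2m}\Delta$. Put $a:=\Lambda^{-3m}\Delta/4$ and $B_i:=B(z_i,a)$ for $0\le i<m$. No ball $B_i$ contains another of the points $z_0,\dots,z_{m-1}$.

Suppose that $z_j'\in B_i$ with $0\le j<m$. Applying $T^{m-j}$ gives

$$|z_m'-z_{m+i-j}|\le\Lambda^ma=\Lambda^{-2m}\Delta/4 .$$

By the separation of the points $z_l$, all such pairs $(i,j)$ have the same difference $i-j=l_0$. For $f_i$ supported in $B_i$ we thus have

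$$\mathcal L(f_i)=\zeta_if_i(z_i)-\zeta_{i-l_0}f_i(z'_{i-l_0}).$$

The last term is absent if no such pair exists or if its index is out of range.

**Step 2: Test functions.** Fix a smooth function $0\le\varphi\le1$ that is supported in the open unit ball and equals one on the closed ball of radius $1/2$. Since $a\le\operatorname{diam}S$, scaling shows that all functions $f_i$ below satisfy $\|f_i\|_{H^{\beta+N/2}}\le Ca^{-\beta}$.

Suppose first that $l_0\ne0$, or that no close pair exists. Take $f_i=\varphi((\cdot-z_i)/a)$. Then $(\mathcal L(f_i))_i=(\mathrm{Id}-R)\zeta$, where $R$ is a weighted shift with $\|R\|\le1$ and $R^m=0$. Since $\|(\mathrm{Id}-R)^{-1}\|\le m$, we get $\max_i|\mathcal L(f_i)|\ge m^{-3/2}$.

Now suppose that $l_0=0$, and choose $i$ with $|\zeta_i|\ge m^{-1/2}$. If $|z_i'-z_i|>a/2$, take $f_i=\varphi(2(\cdot-z_i)/a)$, so that $|\mathcal L(f_i)|=|\zeta_i|$. Otherwise let $e$ be the unit vector in the direction $z_i'-z_i$, and take

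$$f_i(x)=\frac{e\cdot(x-z_i)}a\,\varphi\Big(\frac{x-z_i}a\Big).$$

Then $|\mathcal L(f_i)|=|\zeta_i|\,|z_i'-z_i|/a\ge|\zeta_i|\,\Lambda^{-m}|z-z'|/a$.

In all cases $\sigma(z,z')\ge ca^\beta\min\{1,|z-z'|/a\}$. Since $a\asymp\Delta$, this is the assertion. ∎

**Proof of Proposition 4.8.** By invariance, the empirical coefficients are unbiased, so (A.2) remains valid. As a function of the hidden state, $\psi_j(X)e^{i\omega\cdot Y}$ is bounded by $\sqrt2$ and has Lipschitz norm at most $C(1+|j|+|\omega|)$. Its autocovariance at lag $i$ is therefore bounded in modulus by

$$\min\big\{2,\ Ce^{-ci}(1+|j|+|\omega|)^2\big\}.$$

Summing over $i$ shows that its time average has variance at most $C\log(2+|j|+|\omega|)/n$.

By the spectral representation of $k$, the quantity $\mathbb E\|\hat q_j-q_j\|^2$ is the integral of this variance with respect to $\nu(d\omega)$. The case $\omega=0$ covers $\hat p_j$. Hence the sum in (A.2) is at most $CN_M\log(2+M)/n$. The assertion follows from (A.1), with $D_*$ in place of $D$, and the choice of $M$. ∎
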